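\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Y}{\mathfrak{Y}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}

\title[Near-Critical CUE-Schur Measures]
{A Short Proof of Self-Averaging for Near-Critical CUE-Schur Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Consider the Schur measure whose parameters are the eigenvalues of an
$N \times N$ Haar unitary matrix, at fugacity $e^{-c/N}$ with $c>0$ fixed.
We give a short proof of Novak's theorems that the free energy self-averages
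and that the size of the random partition obeys a quenched law of large
numbers. The only outside inputs are the Cauchy identity and the Weyl
integration formula. A supplementary section proves the central limit theorem
for the free energy in the same regime.
\end{abstract}

\maketitle

\section*{Introduction}
A Schur measure \cite{Okounkov} becomes a disordered system when its
parameters are drawn at random. Novak \cite{Novak} takes them to be the
eigenvalues of an $N \times N$ matrix from the Circular Unitary Ensemble
(CUE). His main results concern the near-critical fugacity $q=e^{-c/N}$, with
$c>0$ fixed. In this regime the free energy per particle converges in
probability to a constant \cite[Theorem 3.5]{Novak}, and the size of the
random partition satisfies a quenched law of large numbers
\cite[Theorem 4.3]{Novak}. We reprove both in full, as Theorems
\ref{thm:SelfAveraging} and \ref{thm:LLN}.

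The difficulty is to bound the variance of a weighted sum of the variables
$|\Tr U^d|^2$. Novak quotes from Soshnikov and Wu \cite{SoWu} an exact
variance formula for pair statistics and estimates its four terms. He then
uses convexity to pass to derivatives of the free energy. The exact formula
was proved by Aguirre, Soshnikov and Sumpter \cite[Proposition 4.1]{AgSoSu}
by integrating against the two-, three- and four-point correlation functions
of the CUE. Earlier, Haake, Sommers and Weber \cite{HSW} obtained the
underlying covariances by expanding a Toeplitz determinant to fourth order.
They also noticed that the off-diagonal covariances are nonpositive and may be
dropped from an upper bound. That observation would shorten Novak's estimates,
but it still rests on the fourth-order computation.

Our proof avoids this computation. We multiply $|\Tr U^d|^2$ by the
Vandermonde determinant, which raises one exponent by $d$ and lowers one by
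$d$. The terms that reproduce the Vandermonde determinant give the mean. There
are at most $\min(d,N)^2$ other nonzero terms, and each occurs at most twice,
up to sign, as $d$ ranges over all positive integers. The Pythagorean theorem
then bounds the variance. As the weights are arbitrary, the bound applies
directly to the mean size of the partition, so the convexity step disappears
as well.

The tools are classical. The rule for multiplying an alternant by a power sum
underlies the Murnaghan--Nakayama rule \cite[Chapter I, \S 3]{Macdonald}.
Applying it twice gives an instance of the Slater--Condon rules for a two-body
operator acting on fermions \cite{Slater,Condon}. Diaconis and Evans \cite{DE}
computed moments of traces from orthogonality of characters, and Irfan
\cite[Theorem 7]{Irfan} writes all mixed moments as signed sums over
displacements of exponents. For nonnegative weights our variance inequality
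is a consequence of \cite{HSW}. What we contribute is its direct proof and the
resulting route to the limit laws.

The proof of the two theorems ends in Section \ref{sec:Quenched}. Section
\ref{sec:Fluctuations} is a supplement on which nothing earlier depends. It
recovers the variance asymptotics of the near-critical free energy and proves
the central limit theorem stated without proof as \cite[Theorem 3.7]{Novak}.

\section{Schur Measures and Alternants}
This section fixes notation and states the two classical identities that we
need.

\subsection{The partition function}
Let $I=\{0,1,\dots,N-1\}$, let $U$ be an $N \times N$ unitary matrix with
eigenvalues $(u_i)_{i \in I}$, and put $p_d=\Tr U^d$ for $d \in \Z$. Thus
$p_{-d}=\overline{p_d}$. Let $\Y_N$ be the set of partitions with at most $N$
parts. We write $|\lambda|$ for the size of $\lambda \in \Y_N$ and
$s_\lambda(U)$ for its Schur polynomial evaluated at the eigenvalues. The
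Schur measure with fugacity $q \in (0,1)$ is
\begin{equation*}
    \PP_N(\lambda)=\frac{q^{|\lambda|}|s_\lambda(U)|^2}{Z_N},
    \qquad
    Z_N=\sum_{\lambda \in \Y_N}q^{|\lambda|}|s_\lambda(U)|^2.
\end{equation*}
The Cauchy identity \cite{Bump} states that
$Z_N=\prod_{i,j \in I}(1-qu_i\overline{u}_j)^{-1}$. Taking logarithms,
\begin{equation}
\label{eqn:Cauchy}
    \log Z_N=\sum_{d=1}^\infty \frac{q^d}{d}|p_d|^2.
\end{equation}

\subsection{Alternants}
The alternant with exponents $\kappa \in \Z^I$ is the Laurent polynomial
\begin{equation*}
    a_\kappa=\det[u_j^{\kappa_i}]_{i,j \in I}
    =\sum_{\sigma}\sgn(\sigma)\prod_{i \in I}u_{\sigma(i)}^{\kappa_i}.
\end{equation*}
It changes sign when two exponents are exchanged, and vanishes when two are
equal. Writing $p_d=\sum_i u_{\sigma(i)}^d$ in the term indexed by $\sigma$
shows that
\begin{equation}
\label{eqn:Shift}
    p_d\,a_\kappa=\sum_{i \in I}a_{\kappa+de_i}, \qquad d \in \Z,
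\end{equation}
where the $e_i$ are the standard basis vectors.

We use the scalar product $(f,g)=\frac{1}{N!}\int f\overline{g}$, where the
integral is against the uniform probability measure on the torus
$|u_0|=\dots=|u_{N-1}|=1$. Distinct monomials are orthogonal. Hence every
nonzero alternant is a unit vector, and alternants with different sets of
exponents are orthogonal.

Let $\rho=(0,1,\dots,N-1)$, so that $\Delta=a_\rho$ is the Vandermonde
determinant. Let $\E$ denote expectation with respect to the Haar probability
measure $\HH_N$ on the unitary group. The Weyl integration formula \cite{Bump}
states that
\begin{equation}
\label{eqn:Weyl}
    \E f=(f\Delta,\Delta)
\end{equation}
for every continuous symmetric function $f$ of the eigenvalues. In particular,
$\Var f=\|(f-\E f)\Delta\|^2$ when $f$ is real.

\section{Averages over CUE Disorder}
From now on $U$ has law $\HH_N$, so that $\PP_N$ is the random measure known
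as the CUE-Schur measure. Both limit laws come from the following estimate.

\begin{thm}
\label{thm:Key}
Let $w_1,w_2,\dots$ be real numbers with $\sum_d|w_d|<\infty$, and let
$T=\sum_{d \geq 1} w_d|p_d|^2$. Then
\begin{equation*}
    \E T=\sum_{d=1}^\infty w_d\min(d,N)
    \quad\text{and}\quad
    \Var T \leq 2\sum_{d=1}^\infty w_d^2\min(d,N)^2.
\end{equation*}
\end{thm}

\begin{proof}
For $d \geq 1$, two applications of \eqref{eqn:Shift} give
\begin{equation*}
    |p_d|^2\Delta=\sum_{i,j \in I}\Delta_{ij}^d,
    \qquad
    \Delta_{ij}^d=a_{\rho+de_i-de_j}.
\end{equation*}
The $N$ terms with $j=i$ equal $\Delta$. The $\max(N-d,0)$ terms with $j=i+d$
equal $-\Delta$, because two exponents have traded places. Together these
terms contribute $\min(d,N)\Delta$.

In every other term, the exponents $i$ and $j$ are replaced by $i+d$ and
$j-d$, neither of which belongs to $\{i,j\}$. If either new exponent lies in
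$I$, it repeats an unmoved exponent and the term vanishes. Therefore
\begin{equation}
\label{eqn:Expansion}
    \big(|p_d|^2-\min(d,N)\big)\Delta=\sum_{(i,j) \in S_d}\Delta_{ij}^d,
\end{equation}
where
\begin{equation*}
    S_d=\{(i,j) \in I^2 \colon i \neq j,\ i+d \geq N,\ j-d<0\}.
\end{equation*}
Each of $i$ and $j$ has at most $\min(d,N)$ possible values, so
$|S_d| \leq \min(d,N)^2$.

Every term on the right of \eqref{eqn:Expansion} is orthogonal to $\Delta$, so
\eqref{eqn:Weyl} gives $\E|p_d|^2=\min(d,N)$. The series for $T$ converges
uniformly because $|p_d| \leq N$. This yields the formula for $\E T$, and also
\begin{equation}
\label{eqn:Norm}
    \Var T=\bigg\|\sum_{d=1}^\infty\sum_{(i,j) \in S_d}
    w_d\,\Delta_{ij}^d\bigg\|^2.
\end{equation}

For $(i,j) \in S_d$, the set of exponents of $\Delta_{ij}^d$ determines
$\{i,j\}$, the part of $I$ missing from it. It also determines $i+d$, its
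largest element. So at most two triples $(d,i,j)$ in \eqref{eqn:Norm} have the
same set of exponents. Group the terms by this set. Orthogonality and the
inequality $(x \pm y)^2 \leq 2x^2+2y^2$ give
$\Var T \leq 2\sum_d w_d^2|S_d|$.
\end{proof}

\section{Extensive Free Energy}
For the rest of the paper, $c>0$ and $q=e^{-c/N}$. Define
\begin{equation*}
    h(x)=e^{-cx}\min(1,x^{-1}), \qquad x>0,
\end{equation*}
and
\begin{equation*}
    \mu_c=\int_0^\infty h(x)\,\mathrm{d}x
    =\frac{1-e^{-c}}{c}+\int_1^\infty\frac{e^{-cx}}{x}\,\mathrm{d}x.
\end{equation*}
We obtain self-averaging with an error bound that does not depend on $c$.

\begin{thm}
\label{thm:SelfAveraging}
For all $c>0$, $N \in \N$ and $\varepsilon>0$,
\begin{equation*}
    \HH_N\big(|N^{-1}\log Z_N-\mu_c|>\varepsilon\big)
    \leq \frac{5}{\varepsilon^2N}.
\end{equation*}
\end{thm}

\begin{proof}
By \eqref{eqn:Cauchy}, Theorem \ref{thm:Key} applies to $\log Z_N$ with
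$w_d=q^d/d$, and then $w_d\min(d,N)=h(d/N)$. Since $h$ is decreasing and
$0<h \leq 1$,
\begin{equation*}
    N\mu_c-1 \leq \E\log Z_N=\sum_{d=1}^\infty h(d/N) \leq N\mu_c
\end{equation*}
and
\begin{equation*}
    \Var[\log Z_N] \leq 2\sum_{d=1}^\infty h(d/N)^2
    \leq 2N\int_0^\infty\min(1,x^{-2})\,\mathrm{d}x=4N.
\end{equation*}
Thus $\E(\log Z_N-N\mu_c)^2 \leq 4N+1 \leq 5N$, and Markov's inequality
finishes the proof.
\end{proof}

\section{Quenched Limit Laws}
\label{sec:Quenched}
We turn to the size of a partition sampled from $\PP_N$. Write
$\langle\,\cdot\,\rangle$ for the average under $\PP_N$ with $U$ held fixed.
For small $t$ we have $\langle e^{t|\lambda|}\rangle=Z_N(qe^t)/Z_N(q)$. So by
\eqref{eqn:Cauchy}, the $k$th cumulant of $|\lambda|$ under $\PP_N$ is
\begin{equation*}
    K_k=\sum_{d=1}^\infty d^{k-1}q^d|p_d|^2.
\end{equation*}
This is again a sum covered by Theorem \ref{thm:Key}.

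\subsection{Law of large numbers}
Only the quenched mean $K_1$ and the quenched variance $K_2$ are needed here.

\begin{thm}
\label{thm:LLN}
Fix $c,\delta,\varepsilon>0$, and let
\begin{equation*}
    P_N(\delta)=\PP_N\left(\left|\frac{|\lambda|}{N^2}
    -\frac{1-e^{-c}}{c^2}\right|>\delta\right).
\end{equation*}
Then $\HH_N(P_N(\delta)>\varepsilon)=O(1/N)$ as $N \to \infty$.
\end{thm}

\begin{proof}
The sum
\begin{equation*}
    \sum_{d=1}^\infty dq^d=\frac{q}{(1-q)^2}=\frac{1}{4\sinh^2(c/2N)}
\end{equation*}
is at most $N^2/c^2$ and is asymptotic to $N^2/c^2$. Put $m_N=\E K_1$. Theorem
\ref{thm:Key} gives
\begin{equation*}
    m_N=\sum_{d=1}^\infty q^d\min(d,N)=\frac{q(1-q^N)}{(1-q)^2}
    \sim \frac{1-e^{-c}}{c^2}N^2.
\end{equation*}
Since $\min(d,N)^2 \leq d\min(d,N) \leq dN$, the same theorem gives
\begin{equation*}
    \E\big\langle(|\lambda|-m_N)^2\big\rangle=\E K_2+\Var K_1
    \leq 3N\sum_{d=1}^\infty dq^d \leq \frac{3N^3}{c^2}.
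\end{equation*}
For large $N$, the event defining $P_N(\delta)$ forces $|\lambda|$ to differ
from $m_N$ by more than $\delta N^2/2$. Hence
$\E P_N(\delta) \leq 12/(c^2\delta^2N)$, and Markov's inequality gives the
claim.
\end{proof}

\subsection{Higher cumulants}
The quantity $N^{-k-1}K_k$ equals $(-\partial_c)^k(N^{-1}\log Z_N)$. It is
also $N^{k-1}$ times the $k$th quenched cumulant of $|\lambda|/N^2$. The next
statement therefore contains \cite[Propositions 4.1 and 4.2]{Novak}.

\begin{prop}
For fixed $c>0$ and $k \in \N$, the random variable $N^{-k-1}K_k$ converges in
mean square to $\int_0^\infty x^kh(x)\,\mathrm{d}x$ as $N \to \infty$.
\end{prop}

\begin{proof}
Put $h_k(x)=x^kh(x)$. By Theorem \ref{thm:Key}, the variable has mean
$N^{-1}\sum_d h_k(d/N)$ and variance at most $2N^{-2}\sum_d h_k(d/N)^2$. As
$h_k$ is continuous and $O(e^{-cx/2})$, the Riemann sums of $h_k$ and $h_k^2$
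converge. So the mean tends to the stated integral and the variance is
$O(1/N)$.
\end{proof}

\section{Free Energy Fluctuations}
\label{sec:Fluctuations}
In this supplementary section we describe $\log Z_N$ on the scale $\sqrt{N}$,
still with $q=e^{-c/N}$.

\subsection{Variance asymptotics}
Write $x_+=\max(x,0)$. For $x,y>0$ put
\begin{equation*}
    G(x,y)=\frac{e^{-c(x+y)}}{xy}\big(\min(x,y)-|1-\max(x,y)|\big)_+,
\end{equation*}
and define
\begin{equation*}
    \sigma_c^2=\int_0^\infty h(x)^2\,\mathrm{d}x
    -\int_0^\infty\!\!\int_0^\infty G(x,y)\,\mathrm{d}x\,\mathrm{d}y.
\end{equation*}
Splitting the first integral at $x=1$ and the second along $\max(x,y)=1$ gives
the constant $\alpha_c+\beta_c-\gamma_c-\delta_c$ of
\cite[Theorem 3.6]{Novak}.

\begin{thm}
\label{thm:Variance}
For fixed $c>0$, we have $N^{-1}\Var[\log Z_N] \to \sigma_c^2$ as
$N \to \infty$, and $\sigma_c^2>0$.
\end{thm}

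\begin{proof}
We count the coincidences in \eqref{eqn:Norm} exactly. Let $(i,j) \in S_k$.
Another term with the same set of exponents as $\Delta_{ij}^k$ must be
$\Delta_{ji}^l$, where $j+l=i+k$. For this $l$ we do have $l \geq 1$ and
$(j,i) \in S_l$, and $\Delta_{ji}^l=-\Delta_{ij}^k$.

For $k \geq l$, let $R_{kl}=R_{lk}$ count the pairs $(i,j) \in I^2$ with
$j+l=i+k \geq N$ and $j-k<0$. These conditions amount to
$(N-k)_+ \leq i<l-(k-N)_+$, so $R_{kl}=(l-|N-k|)_+$. For $k>l$ this is the
number of coincidences between $S_k$ and $S_l$. For $k=l$ it is the number of
diagonal pairs excluded from $S_k$, so $|S_k|=\min(k,N)^2-R_{kk}$. Taking
scalar products in \eqref{eqn:Expansion}, we recover the formula of
\cite{HSW,AgSoSu}:
\begin{equation*}
    \Cov(|p_k|^2,|p_l|^2)=\mathbf{1}_{k=l}\min(k,N)^2-R_{kl}.
\end{equation*}
Consequently,
\begin{equation*}
    \frac{1}{N}\Var[\log Z_N]=\frac{1}{N}\sum_{k \geq 1}h(k/N)^2
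    -\frac{1}{N^2}\sum_{k,l \geq 1}G(k/N,l/N).
\end{equation*}
The continuous function $G$ vanishes unless $\max(x,y)>1/2$, so
$0 \leq G \leq 2e^{-c(x+y)}$. Dominated convergence gives the limit
$\sigma_c^2$.

For positivity, put $w_d=q^d/d$. Take $i<j$ in $I$ and an integer $r$ with
$2N \leq r<3N$. The terms $\Delta_{ji}^{r-j}$ and $\Delta_{ij}^{r-i}$ of
\eqref{eqn:Norm} combine into one alternant with coefficient
\begin{equation*}
    w_{r-j}-w_{r-i} \geq e^{-3c}\,\frac{j-i}{9N^2}.
\end{equation*}
Different triples $(i,j,r)$ give orthogonal alternants. Summing the squares,
and using $\sum_{i<j}(j-i)^2 \sim N^4/12$, we get
$\sigma_c^2 \geq e^{-6c}/972$.
\end{proof}

\subsection{Gaussian limit}
We expand in joint cumulants of traces and count free frequencies. This is the
method of \cite{AgSoSu,SoWu}, which builds on \cite{Soshnikov}, and its use
here was proposed in \cite{Novak}. Theorem \ref{thm:Key} lets us discard the
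low frequencies first, after which a crude bound on cumulants suffices.

Two further classical identities are needed. The Heine--Szeg\H{o} identity
\cite{Bump} states that a continuous function $g$ on the unit circle, with
Fourier coefficients $\widehat{g}(n)$, satisfies
\begin{equation*}
    \E\prod_{i \in I}g(u_i)=\det[\widehat{g}(i-j)]_{i,j \in I}.
\end{equation*}
The Leonov--Shiryaev formula \cite{LS} states that joint cumulants of bounded
random variables satisfy
\begin{equation}
\label{eqn:LS}
    \cum(Y_1Y_{-1},\dots,Y_kY_{-k})
    =\sum_\pi\prod_{B \in \pi}\cum(Y_a \colon a \in B).
\end{equation}
The sum is over those set partitions $\pi$ of $\{\pm 1,\dots,\pm k\}$ for
which the following multigraph $\Gamma_\pi$ is connected. Its vertices are the
blocks of $\pi$, and for each $a \in \{1,\dots,k\}$ an edge joins the block of
$-a$ to the block of $a$.

\begin{thm}
For fixed $c>0$, as $N \to \infty$,
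\begin{equation*}
    \frac{\log Z_N-\E\log Z_N}{\sqrt{N}} \implies \mathcal{N}(0,\sigma_c^2).
\end{equation*}
\end{thm}

\begin{proof}
We first claim that, for all $d_1,\dots,d_n \in \Z$,
\begin{equation}
\label{eqn:Crude}
    |\cum(p_{d_1},\dots,p_{d_n})|
    \leq (3n)^nN\,\mathbf{1}_{d_1+\dots+d_n=0}.
\end{equation}
Invariance of $\HH_N$ under $U \mapsto e^{\mathrm{i}\theta}U$ accounts for the
indicator. For the bound, take $g(u)=\exp\sum_a t_au^{d_a}$ with complex
$|t_a| \leq 1/(3n)$. Then $|g-1| \leq e^{1/3}-1<1/2$ on the circle. The matrix
$A=[\widehat{g}(i-j)]$ is a compression of multiplication by $g$, so
$\|A-1\|<1/2$. The cumulant generating function
$\log\E\exp\sum_a t_ap_{d_a}=\Tr\log A$ is therefore holomorphic and bounded
by $N$ on this polydisc. Cauchy's estimate gives \eqref{eqn:Crude}.

Let $N \geq 3$ and $L=\log N$. Set $w_d=q^d/d$ for $d>N/L$ and $w_d=0$
otherwise, and let $T=\sum_d w_d|p_d|^2$. By Theorem \ref{thm:Key},
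\begin{equation*}
    \Var[\log Z_N-T] \leq 2N/L=o(N).
\end{equation*}
So it suffices to prove the theorem for $T$, and
$N^{-1}\Var T \to \sigma_c^2$ by Theorem \ref{thm:Variance}. The weights of
$T$ satisfy
\begin{equation*}
    0 \leq w_d \leq \frac{L}{N},
    \qquad
    \sum_{d=1}^\infty w_d \leq \frac{L}{N}\cdot\frac{q}{1-q} \leq \frac{L}{c}.
\end{equation*}

The $k$th cumulant of $T$ is
\begin{equation*}
    \sum_{d_1,\dots,d_k \geq 1}w_{d_1}\cdots w_{d_k}
    \cum(|p_{d_1}|^2,\dots,|p_{d_k}|^2).
\end{equation*}
Expand it by \eqref{eqn:LS} with $Y_{\pm a}=p_{\pm d_a}$, and fix a partition
$\pi$ with $b$ blocks in that expansion. By \eqref{eqn:Crude}, the product
over its blocks is $O_k(N^b)$. The product vanishes unless the signed
frequencies sum to zero at every vertex of $\Gamma_\pi$. Choose a spanning
tree of $\Gamma_\pi$. Removing leaves one at a time shows that the frequencies
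on its $b-1$ edges are then determined by those on the other $k-b+1$ edges.
The total contribution of $\pi$ is thus
\begin{equation*}
    O_k\Big(N^b\,(L/N)^{b-1}\,(L/c)^{k-b+1}\Big)=O_{k,c}(NL^k).
\end{equation*}
Hence every cumulant of $(T-\E T)/\sqrt{N}$ of order $k \geq 3$ tends to zero,
and the method of moments completes the proof.
\end{proof}

\section*{AI Tool Disclosure}
This paper was written by an AI model. None of the proofs relies on numerical
computation or computer algebra.

\end{document}
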